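# On the Cost of Source-Independent Quantization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian source under mean squared error, making the reconstruction error independent of the source costs no more rate than making it uncorrelated. We determine when this equivalence holds and how much shared randomness it needs. We consider memoryless vector sources with finite, nonsingular covariance, and variable rate quantizers with free private randomness whose error block is exactly independent of the source block. For every such Gaussian source we find the optimal tradeoff between rate, distortion and shared randomness, with the error distribution left free. For a scalar source of variance $\lambda$ and no shared randomness, the optimal rate at distortion $D$ is $\frac12\log\frac{1+3\rho}{1-\rho}$, where $\rho^2=\lambda/(\lambda+D)$. In the scalar case, at every finite rate of shared randomness, the optimum is strictly below the recently determined rate for exact synthesis of the Gaussian channel. In the second part we show that if the two constrained rate-distortion functions agree at a single positive distortion, then the source is Gaussian. Thus independence is free if and only if the source is Gaussian and the shared randomness is unlimited.

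**Index Terms.** Source coding, randomized quantization, common randomness, exact channel synthesis, rate-distortion theory.

## I. Introduction

A subtractively dithered quantizer produces an error that is independent of its input [1], [2]. It can therefore be replaced, without approximation, by an additive noise channel in the analysis of a larger system. This property uses two resources: rate, and randomness shared by the encoder and the decoder.

Akyol and Rose [3] compared the rate-distortion function $R_I(D)$ for independent error with the function $R_U(D)$ for uncorrelated error. Their main theorem states that $R_I(D)=R_U(D)$ for Gaussian vector sources under mean squared error (MSE). They inferred that the optimal constrained quantizer is randomized, and raised the question of other sources. The Gaussian $R_U(D)$ had been computed by Derpich, Østergaard and Goodwin [4], and it is approached by dithered lattice quantizers [5]. In these works the shared randomness is unlimited.

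Limited shared randomness is well understood when the distribution to be produced is prescribed. Cuff [6] treated approximate channel synthesis, and [7], [8] treat quantizers with a prescribed output distribution. Yu and Tan [9], [10] gave an achievable region for *exact* synthesis of the scalar Gaussian channel, and Yu [11] recently proved that region optimal. This settles our problem if the error is also required to be i.i.d. Gaussian. To our knowledge it gives the best previously known rate for independent error with limited shared randomness.

Independence, however, does not prescribe the error distribution. In this paper we optimize over all distributions of the error block and obtain the exact tradeoff for Gaussian vector sources (Theorem 1). For a scalar source it strictly improves on the rate of [11] at every finite rate of shared randomness. The improvement comes from mixing the Gaussian error with a vanishing fraction of uniform noise on a larger ball. The main difficulty is the converse. The proof in [11] uses the fact that the logarithm of the error density is quadratic, whereas here that density is unknown.

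We then turn to general sources with finite, nonsingular covariance. We prove that $R_I(D)=R_U(D)$ at a single $D>0$ forces the source to be Gaussian (Theorem 2). No density or tail condition is needed.

Section II gives the definitions. Section III constructs the quantizer, and Section IV proves the matching lower bound at every block length. Section V contains the two theorems, Section VI compares rates for a scalar source, and Section VII concludes.

## II. Review of Constrained Quantization

### A. Notation and Preliminaries

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. The source letter $X\in\mathbb R^K$ has zero mean and finite covariance $\Sigma\succ0$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$.

A block of $n$ i.i.d. letters is written $\mathbf X\in\mathbb R^N$, with $N=nK$. Its $k$th component is $\mathbf X_k\in\mathbb R^n$, and its scalar coordinates are $\mathbf X[1],\dots,\mathbf X[N]$. For random vectors in $\mathbb R^n$ we put
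$$\langle\mathbf U,\mathbf V\rangle=\tfrac1n\mathbb E[\mathbf U\cdot\mathbf V],\qquad \|\mathbf U\|^2=\langle\mathbf U,\mathbf U\rangle .$$

### B. Rate-Distortion Functions

Let $D>0$. As in [3], $R_U(D)$ is the infimum of $I(X;X+S)$ subject to $\mathbb E|S|^2\le D$ and $\mathbb E[XS^T]=0$. The function $R_I(D)$ is the same infimum with $S$ independent of $X$.

A *randomized quantizer* of length $n$ has a shared seed $C$, independent of $\mathbf X$. The encoder produces a discrete message $M$ from $(\mathbf X,C)$, and the decoder produces $\mathbf Y$ from $(M,C)$. Both may use private randomness. The rate is $H(M|C)/n$, as for an entropy coded dithered quantizer.

The quantizer has *independent error* if the whole block $\mathbf S=\mathbf Y-\mathbf X$ is independent of $\mathbf X$. This is the property that dithering provides. It is stronger than the letter-by-letter operational constraint in [3]. Define
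$$R_I(D,R_0)=\inf\tfrac1nH(M|C),$$
where the infimum is over all $n$ and all quantizers with independent error, $\mathbb E|\mathbf S|^2\le nD$ and $H(C)\le nR_0$. For $R_0=\infty$ the seed is arbitrary.

We have $H(M|C)\ge I(\mathbf X;M,C)\ge I(\mathbf X;\mathbf Y)$. The last term is at least the sum of the per-letter informations. Since mutual information is convex in the channel,
$$R_I(D,R_0)\ge R_I(D)\ge R_U(D).\tag{1}$$

### C. Gaussian Sources

For Gaussian $X$, it is known ([4, Theorem 1], [3, Theorem 4]) that
$$R_I(D)=R_U(D)=\min_{d_k>0,\ \sum d_k\le D}\ \frac12\sum_k\log\Big(1+\frac{\lambda_k}{d_k}\Big).\tag{2}$$

We use parameters $0<a_k<\lambda_k$ and $b_k>0$. They represent the variances of the source and of the reconstruction given the message and the seed. Put
$$d_k=\frac{\lambda_ka_k}{\lambda_k-a_k}+b_k,\tag{3}$$
$$r_1=\frac12\sum_k\log\frac{\lambda_k}{a_k},\qquad r_2=\frac12\sum_k\log\frac{\lambda_k\,(d_k+2\sqrt{a_kb_k})}{a_kb_k}.\tag{4}$$
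Note that $d_k>a_k+b_k$. Let $\mathcal A(D)$ be the set of parameters with $\sum_k d_k\le D$. The source is Gaussian throughout Sections III and IV.

## III. Quantizer with Limited Shared Randomness

A random codebook generates most of the probability of an additive noise channel, and a rarely used escape message supplies the rest. This plan, and the use of truncated Gaussian kernels, come from [12], [9], [10]. The new element is the choice of the noise density.

### A. Escape Code

The following lemma is an instance of the dyadic scheme of Li and El Gamal [13]. Gaussian noise is represented as a scale mixture of uniform noises, as in [14].

**Lemma 1.** *For each $\epsilon>0$ there is a scalar quantizer with no seed whose output on every input $y$ has law $\mathcal N(y,\epsilon)$. Its message has a prefix code of expected length at most $c_\epsilon(1+|y|)$.*

*Proof.* Let $\varrho$ be the norm of an $\mathcal N(0,\epsilon I_3)$ vector. A uniform point of $(-\varrho,\varrho)$ has law $\mathcal N(0,\epsilon)$.

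The encoder draws $\varrho$ privately and partitions $(y-\varrho,y+\varrho)$ into its maximal dyadic intervals $[l2^{-j},(l+1)2^{-j})$. It picks one with probability proportional to length and sends $(j,l)$. The decoder outputs a uniform point of that interval.

There are at most two maximal intervals of each length, and none is longer than $2\varrho$. Hence $\mathbb E|j|=O(1+\mathbb E|\log\varrho|)<\infty$, uniformly in $y$. Also $|l|\le2^j(|y|+\varrho)$. A prefix code with lengths $O(1+|j|+\log(1+|l|))$ gives the bound. ∎

### B. Codebook

Fix parameters $(a,b)$, a finite $R_0\ge0$, and $R>\max\{r_1,r_2-R_0\}$. Let $\kappa_k=\lambda_k/(\lambda_k-a_k)$. Let $p$ denote the densities of the test model
$$\mathbf V_k\sim\mathcal N(0,(\lambda_k-a_k)I),\qquad \mathbf X_k=\mathbf V_k+\mathcal N(0,a_kI),\qquad \mathbf Y_k=\kappa_k\mathbf V_k+\mathcal N(0,b_kI),$$
in which all the Gaussian terms are independent. We have
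$$(\kappa_k-1)(\lambda_k-a_k)=a_k,\qquad(\kappa_k-1)^2(\lambda_k-a_k)+a_k+b_k=d_k.\tag{5}$$
Hence $p(y|x)=\gamma(y-x)$, where $\gamma$ is the density of $\prod_k\mathcal N(0,d_kI)$.

For $\delta>0$ define two truncated kernels, each equal to zero when its condition fails.

- $f_v^\delta(x)=p(x|v)/p(x)$ if, for every $k$, the numbers $\frac1n|v_k|^2$, $\frac1n|x_k-v_k|^2$, $\frac1nv_k\cdot(x_k-v_k)$ are within $\delta$ of $\lambda_k-a_k$, $a_k$, $0$, respectively.
- $q_v^\delta(y)=p(y|v)$ if, for every $k$, the numbers $\frac1n|y_k-\kappa_kv_k|^2$, $\frac1nv_k\cdot(y_k-\kappa_kv_k)$ are within $\delta$ of $b_k$, $0$, respectively.

Suppose $f_v^\delta(x)q_v^\delta(y)>0$, and write
$$y_k-x_k=(\kappa_k-1)v_k+(y_k-\kappa_kv_k)-(x_k-v_k).$$
The sum of the last two terms has squared norm at most $n[(\sqrt{a_k}+\sqrt{b_k})^2+O(\delta)]$, and its inner product with $v_k$ is $O(n\delta)$. By (5), for a constant $c_0$, the vector $y-x$ lies in
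$$\mathcal B=\{s:\ |s_k|^2\le n(d_k+2\sqrt{a_kb_k}+c_0\delta)\text{ for all }k\}.$$
Our noise density is
$$\nu=\Big(1-\frac1n\Big)\gamma+\frac1n\,\frac{\mathbf 1_{\mathcal B}}{\operatorname{vol}\mathcal B}.$$

Let $L_0=\lfloor e^{nR_0}\rfloor$, $L_1=\lceil e^{nR}\rceil$ and $L=L_0L_1$. Let $C$ be uniform on $\{1,\dots,L_0\}$.

**Lemma 2.** *For sufficiently small $\delta$ there are codebooks $\{v_{mc}\}_{m\le L_1,\,c\le L_0}$ and positive numbers $\epsilon_n\to0$ such that, for large $n$,*
$$\frac1L\sum_{m,c}f^\delta_{v_{mc}}(x)\,q^\delta_{v_{mc}}(y)\le(1+\epsilon_n)\,\nu(y-x)\quad\text{for all }x,y.\tag{6}$$
*Moreover, $F_c(x)=L_1^{-1}\sum_mf^\delta_{v_{mc}}(x)$ satisfies $\mathbb E\min\{1,F_C(\mathbf X)\}\to1$.*

*Proof.* Draw the codewords independently from $p(v)$. The definitions give
$$f_v^{2\delta}\le e^{n(r_1+O(\delta))},\qquad q_v^{2\delta}\le e^{nO(\delta)}\prod_k(2\pi eb_k)^{-n/2}.$$
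Let $\Lambda$ be the product of these bounds. A ball of radius $\sqrt{nu}$ in $\mathbb R^n$ has volume at most $(2\pi eu)^{n/2}$, so $\Lambda\operatorname{vol}\mathcal B\le e^{n(r_2+O(\delta))}$. Choose $\delta$ so that both $L/(\Lambda\operatorname{vol}\mathcal B)$ and $L_1/\sup f^\delta$ grow exponentially.

For i.i.d. $\zeta_w\in[0,\Lambda]$ with mean at most $u$, and $\eta,\tau>0$, we have
$$\mathbb E(1+\eta)^{\zeta_w/\Lambda}\le e^{\eta u/\Lambda}\le(1+\eta)^{(1+\eta)u/\Lambda}.$$
Markov's inequality then gives
$$\mathbb P\Big\{\frac1L\sum_{w=1}^L\zeta_w>(1+\eta)u+\tau\Big\}\le(1+\eta)^{-L\tau/\Lambda}.$$
Since $\mathbb E[f^{2\delta}_{\mathbf V}(x)q^{2\delta}_{\mathbf V}(y)]\le\gamma(y-x)$, for each fixed $(x,y)$ the bound
$$\frac1L\sum_{m,c}f^{2\delta}_{v_{mc}}(x)q^{2\delta}_{v_{mc}}(y)\le\Big(1+\frac1n\Big)\gamma(y-x)+\frac1{n\operatorname{vol}\mathcal B}\tag{7}$$
fails with doubly exponentially small probability.

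All triples $(x,y,v)$ with $f^\delta_v(x)q^\delta_v(y)>0$ have norm $O(\sqrt n)$. The relevant pairs $(x,y)$ therefore have a $1/n$-net of size $e^{O(n\log n)}$. With probability tending to one, (7) holds on the whole net.

For large $n$, moving such a pair to its nearest net point preserves the truncation conditions with $2\delta$ in place of $\delta$. It changes each of $p(x|v)/p(x)$, $p(y|v)$ and $\gamma(y-x)$ by a factor $e^{O(n^{-1/2})}$. The left side of (6) vanishes when $y-x\notin\mathcal B$, so (6) follows.

For fixed $x$ and $c$, the mean of $F_c(x)$ over codebooks is the conditional probability, in the test model, of the first truncation condition given $\mathbf X=x$. Its average over $x$ tends to one by the law of large numbers. The variance of $F_c(x)$ is at most $\sup f^\delta/L_1\to0$. Thus $\mathbb E|F_C(\mathbf X)-1|\to0$ on average over codebooks. Markov's inequality gives codebooks with both properties. ∎

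### C. Encoder and Decoder

**Proposition 1.** *For $(a,b)\in\mathcal A(D)$ and $0\le R_0<\infty$, we have $R_I(D,R_0)\le\max\{r_1,r_2-R_0\}$.*

*Proof.* By decreasing the $b_k$ slightly and using continuity, we may assume $\sum d_k<D$. Take $R$ and the codebook as above, and drop the superscript $\delta$. Put $\omega(v)=\int q_v$. By Chebyshev's inequality, $\omega(v)\ge1-O(1/n)$ uniformly over all $v$ with $f_v\not\equiv0$.

Given $(x,c)$, the encoder sends $m$ with probability
$$\frac{\omega(v_{mc})\,f_{v_{mc}}(x)}{(1+\epsilon_n)\,L_1\max\{1,F_c(x)\}}.$$
These probabilities sum to at most one. With the remaining probability the encoder declares an escape. By Lemma 2, the overall escape probability $\pi_n$ tends to zero.

On receiving $m$, the decoder draws $\mathbf Y^0$ from $q_{v_{mc}}/\omega(v_{mc})$ and adds $\mathcal N(0,\epsilon I)$ noise. Let $g(y|x)$ be the resulting subprobability density of $\mathbf Y^0$, averaged over $c$. By (6), $g(y|x)\le\nu(y-x)$.

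On an escape, the encoder itself draws $\mathbf Y^0$ from the density proportional to $\nu(y-x)-g(y|x)$. It applies Lemma 1 independently to each coordinate.

The escape probability given $x$ is exactly $1-\int g(y|x)\,dy$. Hence $\mathbf Y^0-x$ has density $\nu$ for every $x$, and the final error has law $\nu*\mathcal N(0,\epsilon I)$ for every $x$. The error is therefore independent of the source. The distortion per letter is $\sum d_k+K\epsilon+O(1/n)$, which is at most $D$ for small $\epsilon$ and large $n$.

By Cauchy–Schwarz, the expected length of the escape data is at most
$$c_\epsilon\Big(N\pi_n+\sqrt{N\pi_n\,\mathbb E|\mathbf Y^0|^2}\Big)=o(n).$$
Thus $H(M|C)\le nR+o(n)$. ∎

## IV. Lower Bound for an Arbitrary Error Distribution

Fix a quantizer of any length $n$ with independent error and finite distortion. Put $W=(M,C)$ and assume $H(W)<\infty$. Then $\mathbf X-W-\mathbf Y$ is a Markov chain.

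Both $\mathbf X$ and $\mathbf Y=\mathbf X+\mathbf S$ have densities and finite differential entropies. Since $H(W)<\infty$, they have conditional densities $p_w$ and $q_w$, and $h(\mathbf X|W)$ and $h(\mathbf Y|W)$ are finite.

### A. Second Moments

Let $\bar{\mathbf X}=\mathbb E[\mathbf X|W]$ and $\bar{\mathbf Y}=\mathbb E[\mathbf Y|W]$. Define
$$a_k=\|\mathbf X_k-\bar{\mathbf X}_k\|^2>0,\qquad d_k=\|\mathbf S_k\|^2.$$
The Markov property and the independence of the error give
$$\langle\bar{\mathbf X}_k,\bar{\mathbf Y}_k\rangle=\langle\mathbf X_k,\mathbf Y_k\rangle=\lambda_k,\qquad\|\mathbf Y_k\|^2=\lambda_k+d_k.\tag{8}$$
Since $\|\bar{\mathbf X}_k\|^2=\lambda_k-a_k$, Cauchy–Schwarz shows that $a_k<\lambda_k$ and
$$\|\bar{\mathbf Y}_k\|^2\ge u_k:=\frac{\lambda_k^2}{\lambda_k-a_k}.$$
Consequently
$$0<\|\mathbf Y_k-\bar{\mathbf Y}_k\|^2\le b_k:=\lambda_k+d_k-u_k.\tag{9}$$
These parameters satisfy (3). The Gaussian maximum entropy bound gives
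$$H(M|C)\ge I(\mathbf X;W)\ge nr_1.\tag{10}$$
It remains to show that $H(W)\ge nr_2$.

### B. Recoupling the Source and the Reconstruction

We couple $\mathbf X$ and $\mathbf Y$, given $W$, so that they move in opposite directions. We use Knothe's triangular maps [15] from a common Gaussian vector; compare Rioul's proof of the entropy power inequality [16].

**Lemma 3.** *There are $\mathbf X^*,\mathbf Y^*$ and $\mathbf G\sim\mathcal N(0,I_N)$, with $\mathbf G$ independent of $W$, such that the following hold.*

1. *$(W,\mathbf X^*)$ has the law of $(W,\mathbf X)$, and $(W,\mathbf Y^*)$ has the law of $(W,\mathbf Y)$.*
2. *The numbers $\alpha_k=-\langle\mathbf X^*_k,\mathbf G_k\rangle$ and $\beta_k=\langle\mathbf Y^*_k,\mathbf G_k\rangle$ are positive.*
3. *$\mathbf S^*=\mathbf Y^*-\mathbf X^*$ has a density given $W$, and*
$$h(\mathbf S^*|W)-h(\mathbf X|W)-h(\mathbf Y|W)\ge n\sum_k\log\Big(\frac1{\alpha_k}+\frac1{\beta_k}\Big)-h(\mathbf G).\tag{11}$$

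*Proof.* We start in one dimension. Let $G$ be standard normal with distribution function $\Phi$. Let $T$ be nondecreasing, with $T(G)$ square integrable and having a density $f$ and distribution function $F$. Then $T$ is strictly increasing and $F\circ T=\Phi$. Since $T(G)$ avoids null sets, $f(T(g))T'(g)=\Phi'(g)$ almost everywhere. Hence
$$h(T(G))=h(G)+\mathbb E\log T'(G),\qquad 0<\mathbb ET'(G)\le\int\Phi'\,dT=\mathbb E[G\,T(G)].\tag{12}$$
If $U$ is another such map, then $T(G)$ is a 1-Lipschitz function of $(T+U)(G)$. Lipschitz maps of the line preserve null sets, so $(T+U)(G)$ has a density too.

Now proceed through the coordinates $i=1,\dots,N$. Let $T_i$ be the nondecreasing map carrying $\mathcal N(0,1)$ to the conditional law of $-\mathbf X[i]$, given $W$ and given that the earlier coordinates of $\mathbf X$ equal those of $\mathbf X^*$. Define $U_i$ in the same way for $\mathbf Y[i]$ and $\mathbf Y^*$. Set
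$$\mathbf X^*[i]=-T_i(\mathbf G[i]),\qquad\mathbf Y^*[i]=U_i(\mathbf G[i]).$$
This gives property 1, and (12) gives property 2.

Let $\mathcal F_i=(W,\mathbf G[1],\dots,\mathbf G[i-1])$. Each $\mathbf S^*[i]$ has a density given $\mathcal F_i$, so $\mathbf S^*$ has a density given $W$. The chain rule gives
$$h(\mathbf X|W)=\sum_ih(\mathbf X^*[i]\,|\,\mathcal F_i),\qquad h(\mathbf Y|W)=\sum_ih(\mathbf Y^*[i]\,|\,\mathcal F_i).$$
Each term is finite, since it is bounded above and the sums are finite. Conditioning reduces entropy, so $h(\mathbf S^*|W)\ge\sum_ih(\mathbf S^*[i]\,|\,\mathcal F_i)$.

By (12), the left side of (11) is therefore at least
$$\sum_i\mathbb E\log\Big(\frac1{T_i'(\mathbf G[i])}+\frac1{U_i'(\mathbf G[i])}\Big)-h(\mathbf G).$$
The function $\log(1/x+1/y)$ is convex, and decreasing in each variable. Apply Jensen's inequality within each component $k$, and then the second part of (12). ∎

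The next lemma adapts the pointwise domination argument of Yu and Tan [9]; see also [11, Proposition 1]. Passing from a cross entropy to $h(\mathbf S^*)$ removes the unknown error density.

**Lemma 4.** $H(W)\ge h(\mathbf X)-h(\mathbf X|W)-h(\mathbf Y|W)+h(\mathbf S^*)$.

*Proof.* The pair $(\mathbf X,\mathbf Y)$ has density $\sum_wP(w)p_w(x)q_w(y)$, so $\mathbf S$ has a density $\mu$. Let $\phi$ be the density of $\mathbf X$. By independence, for each $w$,
$$P(w)\,p_w(x)\,q_w(y)\le\phi(x)\,\mu(y-x)\quad\text{for almost every }(x,y).\tag{13}$$

The coupling of Lemma 3 may be singular, so we must check that (13) holds on it. Suppose $x$, $y$ and $y-x$ are Lebesgue points of $p_w$, $q_w$ and $\mu$, respectively. Perturb $x$ and $y$ by independent uniform vectors in a ball of radius $\epsilon$. Then (13) holds almost surely at the perturbed point. As $\epsilon\to0$, each factor converges in probability to its unperturbed value, so (13) holds at $(x,y)$.

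Each of $\mathbf X^*,\mathbf Y^*,\mathbf S^*$ has a density. Thus (13) holds almost surely at $(W,\mathbf X^*,\mathbf Y^*)$. Take logarithms and expectations, and use $\mathbb E[-\log\mu(\mathbf S^*)]\ge h(\mathbf S^*)$. ∎

### C. Information in the Reconstruction

Since $h(\mathbf S^*)=h(\mathbf S^*|W)+I(\mathbf S^*;W)$, we still need a lower bound on $I(\mathbf S^*;W)$. We obtain it by comparison with a noisy reconstruction.

Let $t_k>0$, and let $\mathbf Z\sim\prod_k\mathcal N(0,t_kI)$ be independent of everything else. The next proof adapts the score projection argument behind Stam's inequality [17].

**Lemma 5.** $\displaystyle I(W;\mathbf Y+\mathbf Z)\ge\frac n2\sum_k\log\frac{\lambda_k+d_k+t_k}{b_k+t_k}$.

*Proof.* For $\tau\ge1$ put $\mathbf Y^\tau=\mathbf Y+\sqrt\tau\,\mathbf Z$. Its score (the gradient of its log density, evaluated at $\mathbf Y^\tau$) and its conditional score given $W$ have components
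$$\xi_k=-\frac{\mathbb E[\mathbf Z_k|\mathbf Y^\tau]}{\sqrt\tau\,t_k},\qquad\xi^W_k=-\frac{\mathbb E[\mathbf Z_k|\mathbf Y^\tau,W]}{\sqrt\tau\,t_k}.$$
Write $j_k=\|\xi_k\|^2$ and $J_k=\|\xi^W_k\|^2$.

The vector $\mathbf Y^\tau$ is also the sum of the Gaussian vector $\mathbf X$ and a vector independent of it. Therefore
$$\xi_k=-\mathbb E[\mathbf X_k|\mathbf Y^\tau]/\lambda_k=-\mathbb E[\bar{\mathbf X}_k|\mathbf Y^\tau]/\lambda_k,$$
where the second equality is the Markov property. For every real $\eta$ it follows that
$$\xi_k=\mathbb E\big[\eta\,\xi_k^W-(1-\eta)\bar{\mathbf X}_k/\lambda_k\ \big|\ \mathbf Y^\tau\big].$$
The two terms are orthogonal, because $\mathbb E[\xi^W_k|W]=0$. Hence $j_k\le\eta^2J_k+(1-\eta)^2/u_k$. Optimizing over $\eta$ gives $j_k\le J_k/(1+u_kJ_k)$.

Next, $\langle\xi_k^W,\mathbf Y_k^\tau-\bar{\mathbf Y}_k\rangle=-1$. By (9) and Cauchy–Schwarz, $J_k\ge1/(b_k+\tau t_k)$. The function $J-J/(1+u_kJ)$ is increasing, so
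$$J_k-j_k\ge\frac1{b_k+\tau t_k}-\frac1{b_k+u_k+\tau t_k}.$$

De Bruijn's identity, which needs only a finite second moment [17], [18], states that $\frac d{d\tau}h(\mathbf Y^\tau)=\frac n2\sum_kt_kj_k$. Apply it also given each value of $W$, and integrate. For $\tau_1>1$,
$$I(W;\mathbf Y^1)-I(W;\mathbf Y^{\tau_1})=\frac n2\sum_k\int_1^{\tau_1}t_k(J_k-j_k)\,d\tau .$$
Drop the nonnegative term $I(W;\mathbf Y^{\tau_1})$, let $\tau_1\to\infty$, and use $b_k+u_k=\lambda_k+d_k$. ∎

### D. Bound on the Total Rate

We need one elementary inequality. It is stated for a single component.

**Lemma 6.** *Let $0<a<\lambda$, $b>0$, and let $d$ be given by (3). Put*
$$s=\sqrt{ab},\qquad t=\frac{\lambda(b+s)}a-b,\qquad\theta=\frac s{d+2s},\qquad E(\chi)=\lambda+t+\theta^2d-2\theta(1-\theta)\chi .$$
*Then $t>s$. If $0<\alpha\le\sqrt a$, $0<\beta\le\sqrt b$ and $\chi\ge\alpha\beta-\sqrt{(a-\alpha^2)(b-\beta^2)}$, then*
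$$\Big(\frac1\alpha+\frac1\beta\Big)^2\,\frac{t(\lambda+d+t)}{b+t}\ \ge\ \frac{d+2s}{ab}\,E(\chi).$$

*Proof.* The bound $t>s$ follows from $\lambda>a$. Let $c=(\sqrt a+\sqrt b)^2$, $r=a/\lambda$ and $P=\lambda+d+t$. The definitions give
$$(1-r)(d-b)=a,\quad r(b+t)=b+s,\quad rP=d+s,\quad(b+s)^2=cb,\quad E(s)=\lambda+t-\theta s.$$
Therefore
$$(d+2s)E(s)=P(d+2s)-(d+s)^2=P\,[c-r(b+s)]=\frac{Pct}{b+t}.\tag{14}$$

Write $\alpha=\sqrt a\cos\varphi$ and $\beta=\sqrt b\cos\psi$, with $\varphi,\psi\in[0,\pi/2)$. Then
$$\chi\ge s\cos(\varphi+\psi)\ge s-\tfrac s2(\varphi+\psi)^2.$$
Since $c\le d+2s$ and $s<t$, we have $\theta(1-\theta)c\le(1-\theta)s\le E(s)$. Hence
$$E(\chi)\le E(s)\Big[1+\frac sc(\varphi+\psi)^2\Big].\tag{15}$$

Put $p=\sqrt{b/c}$ and $q=\sqrt{a/c}$, so that $p+q=1$ and $pq=s/c$. Using $\sec x\ge1+x^2/2$,
$$\frac{ab}c\Big(\frac1\alpha+\frac1\beta\Big)^2=(p\sec\varphi+q\sec\psi)^2\ge1+p\varphi^2+q\psi^2\ge1+\frac sc(\varphi+\psi)^2.\tag{16}$$
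Combining (14)–(16) proves the lemma. ∎

**Proposition 2.** *With the parameters of Section IV-A, $H(W)\ge nr_2$.*

*Proof.* Take the coupling of Lemma 3, and take $t_k,\theta_k,E_k$ from Lemma 6. Let
$$\chi_k=\langle\bar{\mathbf X}_k-\mathbf X^*_k,\ \mathbf Y^*_k-\bar{\mathbf Y}_k\rangle .$$
The two vectors have squared norms $a_k$ and at most $b_k$. Their projections on the unit vector $\mathbf G_k$ are $\alpha_k$ and $\beta_k$. Cauchy–Schwarz on the orthogonal parts shows that $(\alpha_k,\beta_k,\chi_k)$ satisfies the hypotheses of Lemma 6.

By (8), $\langle\mathbf X_k^*,\mathbf Y_k^*\rangle=\lambda_k-\chi_k$. Hence
$$\langle\mathbf X^*_k,\mathbf S^*_k\rangle=-\chi_k,\qquad\|\mathbf S^*_k\|^2=d_k+2\chi_k.\tag{17}$$

Put $\mathbf V=\mathbf Y^*+\mathbf Z$. The chain rule gives $I(\mathbf S^*;W)\ge I(\mathbf S^*;\mathbf V)-I(\mathbf S^*;\mathbf V|W)$. Also
$$I(\mathbf S^*;\mathbf V|W)\le I(\mathbf S^*,\mathbf Y^*;\mathbf V|W)=h(\mathbf V|W)-h(\mathbf Z).$$
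Consequently
$$I(\mathbf S^*;W)\ge I(W;\mathbf V)+h(\mathbf Z)-h(\mathbf V|\mathbf S^*).\tag{18}$$

The pair $(W,\mathbf V)$ has the law of $(W,\mathbf Y+\mathbf Z)$, so Lemma 5 bounds the first term. For the last term, (17) gives
$$\|\mathbf V_k-(1-\theta_k)\mathbf S^*_k\|^2=\|\mathbf X_k^*+\theta_k\mathbf S^*_k+\mathbf Z_k\|^2=E_k(\chi_k)>0.$$
Thus $h(\mathbf V|\mathbf S^*)\le\frac n2\sum_k\log(2\pi eE_k(\chi_k))$.

Insert (11) and (18) into Lemma 4, and use $h(\mathbf X)-h(\mathbf G)=\frac n2\sum_k\log\lambda_k$. We obtain
$$H(W)\ge\frac n2\sum_k\log\left[\lambda_k\Big(\frac1{\alpha_k}+\frac1{\beta_k}\Big)^2\,\frac{\lambda_k+d_k+t_k}{b_k+t_k}\cdot\frac{t_k}{E_k(\chi_k)}\right].$$
By Lemma 6, this is at least $nr_2$. ∎

## V. Asymptotic Analysis

### A. Gaussian Vector Sources

We can now state the main result.

**Theorem 1.** *Let the source be memoryless Gaussian with covariance eigenvalues $\lambda_1,\dots,\lambda_K>0$. For every $D>0$ and $0\le R_0<\infty$,*
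$$R_I(D,R_0)=\min_{(a,b)\in\mathcal A(D)}\max\left\{\frac12\sum_k\log\frac{\lambda_k}{a_k},\ \ \frac12\sum_k\log\frac{\lambda_k(d_k+2\sqrt{a_kb_k})}{a_kb_k}-R_0\right\},$$
*where $d_k$ is given by (3). This is strictly larger than $R_U(D)$, and it tends to $R_U(D)$ as $R_0\to\infty$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, consider an admissible quantizer of finite rate. Its parameters from Section IV-A lie in $\mathcal A(D)$. Now apply (10) and Proposition 2, together with $H(M|C)\ge H(W)-nR_0$.

The $k$th term of $r_2$ is at least $\frac12\log(\lambda_k/a_k+\lambda_k/b_k)>0$, and $d_k\le D$ keeps $a_k$ away from $\lambda_k$. The objective therefore has compact sublevel sets, and the minimum is attained.

By (3),
$$r_1=\frac12\sum_k\log\Big(1+\frac{\lambda_k}{d_k-b_k}\Big).$$
At the minimizer all $b_k$ are positive, so $r_1>R_U(D)$ by (2). For the limit, fix the optimal $d_k$ in (2), let $R_0\to\infty$, and then let $b_k\to0$. ∎

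### B. General Vector Sources

Can a non-Gaussian source satisfy $R_I(D)=R_U(D)$, perhaps at one special distortion? The next theorem rules this out. Its proof combines the classical Gibbs form of an optimal test channel [19] with the matching condition for linear estimation of Akyol, Viswanatha and Rose [20]. Lattice-valued sources are the delicate case, and the last step excludes them.

**Theorem 2.** *Let $X\in\mathbb R^K$ have zero mean and finite covariance $\Sigma\succ0$, and let $D>0$. Then $R_I(D)=R_U(D)$ if and only if $X$ is Gaussian.*

*Proof.* The "if" part is (2). Assume equality.

*Step 1: an optimal channel.* Gaussian noise shows that $R_I(D)<\infty$. The noise laws with $\mathbb E|S|^2\le D$ form a weakly compact set, and mutual information is weakly lower semicontinuous. So an independent $S$ attains $R_I(D)$, and we may center it. Then $Y=X+S$ also attains $R_U(D)$. Write $\Sigma_S$ and $\Sigma_Y=\Sigma+\Sigma_S$ for the covariances.

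The function
$$(d,\Gamma)\mapsto\inf\{I(X;Y'):\ \mathbb E|Y'-X|^2\le d,\ \mathbb E[X(Y'-X)^T]=\Gamma\}$$
is convex, nonnegative, and nonincreasing in $d$. It is finite near $(D,0)$: take $Y'=X+\Gamma^T\Sigma^{-1}X$ plus small Gaussian noise. It therefore has a subgradient at $(D,0)$. Consequently there are $\beta\ge0$ and a matrix $A$ such that $Y$ minimizes
$$\mathcal L(Y')=I(X;Y')+\beta\,\mathbb E|Y'|^2-\mathbb E[AX\cdot Y']$$
over all square integrable $Y'$.

Suppose $\beta=0$. Taking $Y'=t(AX+G)$, with $G$ independent standard Gaussian and $t\to\infty$, forces $A=0$. Then $I(X;Y)=0$, which contradicts $\mathbb E[XY^T]=\Sigma$. Hence $\beta>0$.

*Step 2: linear regression.* Let $Y'=A\,\mathbb E[X|Y]/(2\beta)$. By data processing, $\mathcal L(Y')\le\mathcal L(Y)-\beta\,\mathbb E|Y-Y'|^2$, so $Y'=Y$. Taking covariances with $Y$ gives $A\Sigma=2\beta\Sigma_Y$. Thus $A$ is invertible, and
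$$\mathbb E[S|Y]=BY,\qquad B=\Sigma_S\Sigma_Y^{-1},\qquad AB=A-2\beta I.\tag{19}$$

*Step 3: Gibbs form.* Let $Q$ be the law of $Y$, and put
$$\Psi(t)=\log\int e^{t\cdot y-\beta|y|^2}Q(dy),\qquad P^*_x(dy)=e^{Ax\cdot y-\beta|y|^2-\Psi(Ax)}Q(dy).$$
The function $\Psi$ is smooth, and $-\beta\,\mathbb E|Y|^2\le\Psi(t)\le|t|^2/(4\beta)$. Nonnegativity of the divergence $\mathcal D(P_x^*\|Q)$ then gives $\int|y|^2\,dP^*_x=O(1+|x|^2)$.

So $P^*$ is an admissible channel. Its mutual information is at most $\mathbb E\,\mathcal D(P_X^*\|Q)$, and hence its cost is at most $-\mathbb E\Psi(AX)$. On the other hand,
$$\mathcal L(Y)=\mathbb E\,\mathcal D(P_{Y|X}\|P^*_X)-\mathbb E\Psi(AX).$$
Therefore $x+S$ has law $P^*_x$ for all $x$ in a set $\mathcal X$ of probability one. In particular, $L_S(t)=\log\mathbb Ee^{t\cdot S}$ is finite everywhere, and
$$\nabla L_S(t)=\nabla\Psi(t+Ax)-x\qquad(x\in\mathcal X,\ t\in\mathbb R^K).\tag{20}$$

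*Step 4: a group of translations.* Let
$$\mathcal H=\{g\in\mathbb R^K:\ \nabla L_S(t+Ag)=\nabla L_S(t)+g\ \text{ for all }t\}.$$
This is a closed additive group. By (20), it is unchanged if $L_S$ is replaced by $\Psi$, and it contains $\mathcal X-\mathcal X$. Since $\Sigma\succ0$, it spans $\mathbb R^K$.

If $z\cdot S=0$ almost surely, then $z\cdot\nabla L_S\equiv0$. This gives $z\perp\mathcal H$, so $z=0$. Thus $\Sigma_S\succ0$. The matrix $B$ is similar to $\Sigma_Y^{-1/2}\Sigma_S\Sigma_Y^{-1/2}$, so all its eigenvalues lie in $(0,1)$.

Let $g\in\mathcal H$. Then $\Psi(t+Ag)-\Psi(t)-t\cdot g$ is constant in $t$. By uniqueness of Laplace transforms, the translate by $g$ of the measure $e^{-\beta|y|^2}Q(dy)$ is proportional to $e^{Ag\cdot y-\beta|y|^2}Q(dy)$. Multiplying by $e^{\beta|y-g|^2}$ and using (19), we find that the law of $Y+g$ is proportional to $e^{ABg\cdot y}Q(dy)$.

It follows that $L_Y(t)=\log\mathbb Ee^{t\cdot Y}$ is finite on $AB\mathcal H$. By convexity it is finite on the convex hull of this set, which is $\mathbb R^K$. Moreover,
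$$\nabla L_Y(t+ABg)=\nabla L_Y(t)+g\qquad(g\in\mathcal H).\tag{21}$$

*Step 5: contraction.* Evaluate $\mathbb E[Se^{t\cdot Y}]/\mathbb Ee^{t\cdot Y}$ first by independence and then by (19). This gives the matching condition $\nabla L_S=B\nabla L_Y$. Multiplying (21) by $B$ now shows that $Bg\in\mathcal H$ whenever $g\in\mathcal H$.

Choose a basis $g_1,\dots,g_K$ of $\mathbb R^K$ in $\mathcal H$. For every $j$, the group $\mathcal H$ contains the full-rank lattice generated by $B^jg_1,\dots,B^jg_K$. Since $B^j\to0$, the group is dense. It is closed, so $\mathcal H=\mathbb R^K$.

Hence $\nabla L_S$ and $\nabla L_Y$ are affine. So $\log\mathbb Ee^{t\cdot X}=L_Y(t)-L_S(t)$ is quadratic, and $X$ is Gaussian. ∎

The two theorems together identify all cases in which independence costs nothing.

**Corollary 1.** *For a zero-mean memoryless source with finite nonsingular covariance, $D>0$ and $R_0\in[0,\infty]$, we have $R_I(D,R_0)=R_U(D)$ if and only if the source is Gaussian and $R_0=\infty$.*

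*Proof.* For a non-Gaussian source, use (1) and Theorem 2. For a Gaussian source, use (1) and Theorem 1. ∎

## VI. Comparison for a Scalar Gaussian Source

Let $K=1$ and $\rho=\sqrt{\lambda/(\lambda+D)}$, so that $R_U(D)=-\frac12\log(1-\rho^2)$.

Let $R_G(D,R_0)$ be the least rate when the error must be independent of the source and exactly i.i.d. $\mathcal N(0,D)$. In our parameters, Yu's theorem [11, Theorem 4] reads
$$R_G(D,R_0)=\min_{(a,b):\,d=D}\max\Big\{r_1,\ \frac12\log\frac{\lambda D}{ab}+\frac{\sqrt{ab}}D-R_0\Big\}.\tag{22}$$
In particular, $R_G(D,0)=\frac12\log\frac{1+\rho}{1-\rho}+\frac\rho{1+\rho}$.

**Corollary 2.** *For a scalar Gaussian source and $D>0$, the following hold.*

1. *$\displaystyle R_I(D,0)=\frac12\log\frac{1+3\rho}{1-\rho}$.*
2. *For $R_U(D)<R\le-\frac12\log(1-\rho)$, the least $R_0$ with $R_I(D,R_0)\le R$ is*
$$\frac12\log\frac{D+2\sqrt{ab}}b,\qquad\text{where } a=\lambda e^{-2R},\quad b=D-\frac\lambda{e^{2R}-1}.$$
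3. *$R_I(D,R_0)<R_G(D,R_0)$ for every finite $R_0$.*

*Proof.* By scaling, take $\lambda=1$. For fixed $a$, the rate $r_2$ decreases in $b$, so we may take $d=D$. Then $r_2$ is a decreasing function of
$$ab=1+\rho^{-2}-\frac{1-a}{\rho^2}-\frac1{1-a}.$$
This expression is concave in $a$, with maximum $(\rho^{-1}-1)^2$ at $a=1-\rho$. Since $r_2>r_1$, substitution gives item 1.

In item 2, the condition $r_1\le R$ means $a\ge e^{-2R}\ge1-\rho$. Under it, $r_2$ is smallest at $a=e^{-2R}$, and the least seed rate is $r_2-R$.

For item 3, take a minimizer in (22). Since $\frac12\log(1+2x)<x$ for $x>0$, it satisfies $r_2-R_0<R_G$ and $r_1\le R_G$. A small increase of $a$, with $d=D$ fixed, makes both inequalities strict. ∎

At $D=\lambda$, the rates $R_U(D)$, $R_I(D,0)$ and $R_G(D,0)$ are $0.500$, $1.707$ and $1.869$ bits. In general, without a seed, independence costs
$$R_I(D,0)-R_U(D)=\tfrac12\log[(1+\rho)(1+3\rho)].$$
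This increases to exactly $1.5$ bits as $D\to0$. The corresponding limit for Gaussian error is $1+\frac12\log_2e\approx1.721$ bits.

## VII. Discussion

The Gaussian equality of Akyol and Rose is the endpoint $R_0=\infty$ of the tradeoff in Theorem 1. By Theorem 2, no other source with finite nonsingular covariance satisfies that equality at any positive distortion.

The error of the quantizer in Section III is within total variation distance $1/n$ of a Gaussian vector. For a scalar source, Corollary 2 shows that this vanishing change saves a positive rate at every finite $R_0$, while independence remains exact.

The operational results concern variable rate coding, independence of whole blocks, and free private randomness. We have not determined the tradeoff for non-Gaussian sources, and Theorem 2 does not estimate the size of the gap $R_I(D)-R_U(D)$. Both questions are left for future work.
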